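# Only Entropies Are Easier than Reward-Free Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free exploration of a Markov decision process with $S$ states needs order $S^2$ episodes. Tiapkin et al. (2023) showed that Shannon visitation entropy can be maximized with a leading term linear in $S$. We determine which exploration objectives share this advantage. We consider every function of the final state distribution that is symmetric, Lipschitz in total variation, and unchanged when all states are split into equal parts. No convexity is assumed.

There are exactly two cases. If the objective is an *entropy*, meaning that it is Schur-concave, then at any fixed accuracy $\widetilde O(\mathrm{poly}(H)SA)$ episodes suffice, where $A$ is the number of actions and $H$ the horizon. Planning in a known model then takes polynomial time. *Every* other objective requires $\Omega(HS^2A/\varepsilon^2)$ episodes at accuracy $\varepsilon$, which is the full cost of reward-free exploration, and is NP-hard to approximate. The same construction gives the minimax sample complexity of mutual-information skill discovery and of entropy minimization.

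## 1 Introduction

A reinforcement learning (RL) agent that receives no reward needs another criterion for deciding where to go. A common choice is a function of the distribution of visited states. Examples are Shannon entropy (Hazan et al., 2019), its negative (Berseth et al., 2021), and the information that the state carries about a latent skill (Gregor et al., 2016; Eysenbach et al., 2019).

Such criteria can be optimized by *reward-free exploration*, which learns a model accurate for all rewards at once (Jin et al., 2020). With returns normalized to $[0,1]$ and $\varepsilon$ small, this costs $\widetilde\Theta(HS^2A/\varepsilon^2)$ episodes (Ménard et al., 2021; Ridel and Cohen, 2026). Tiapkin et al. (2023) found that maximizing Shannon visitation entropy is cheaper by a factor $S$ in the leading term. Their proof uses a strong convexity property of that particular function. We ask which property of an objective is responsible for the saving, and give a necessary and sufficient condition.

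**Entropies.** Guarantees for nonlinear objectives usually assume concavity (Hazan et al., 2019; Cheung, 2019; Zahavy et al., 2021). We show that less is needed. It suffices that moving probability from a more likely state to a less likely one never lowers the objective. This is Dalton's (1920) transfer principle, or Schur-concavity, and we call such objectives entropies.

Every entropy turns out to be nearly a maximum of finitely many concave objectives, with a number of pieces independent of $S$. We optimize each piece by a variant of the forecaster–sampler game of Tiapkin et al. (2023). Their bound has a lower-order term in $S^4/\varepsilon$, so it is not linear in $S$ at fixed accuracy. The regret bound of Tiapkin et al. (2025) has the right dependence on $S$, but it requires oblivious rewards, and a forecaster is adaptive. We therefore give a model-free sampler with no superlinear term.

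**Other objectives.** The lower bounds for reward-free exploration let the reward be chosen after the data are collected. We obtain the same bound for one objective known in advance, and for *each* objective that is not an entropy. A single violation of the transfer principle forces the full quadratic cost.

The same violation makes planning NP-hard. Hardness was known for particular objectives based on minimizing Shannon entropy (Cardinal et al., 2008; Krishna et al., 2026). Closest in spirit is the classification by Marthe et al. (2023) of the functionals of the *return* that dynamic programming optimizes exactly. We know of no earlier classification of objectives by sample complexity.

Our main contributions are the following.

- Every entropy can be learned with $\widetilde O(\mathrm{poly}(H)SA)$ episodes at fixed accuracy, and optimized in polynomial time in a known model (Theorem 3.3).
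- Every other objective needs $\Omega(HS^2A/\varepsilon^2)$ episodes and is NP-hard to approximate (Theorems 4.1 and 4.2). No exponent of $S$ strictly between 1 and 2 occurs, and the statistical and computational boundaries coincide (Theorem 5.1).
- Skill discovery and Shannon entropy minimization have sample complexity $\widetilde\Theta(HS^2A/\varepsilon^2)$ (Corollary 4.4).

| Problem | Sample complexity |
|---|---|
| Reward-free exploration (Ménard et al., 2021; Ridel and Cohen, 2026) | $\widetilde\Theta(HS^2A/\varepsilon^2)$ |
| Shannon visitation entropy (Tiapkin et al., 2023) | $\widetilde O(SA/\varepsilon^2+H^7S^4A/\varepsilon)$ |
| **Any non-constant entropy** (this paper) | $\widetilde O(KH^6SA/\varepsilon^2)$ and $\Omega(HSA/\varepsilon^2)$ |
| **Any objective that is not an entropy** (this paper) | $\widetilde\Theta(HS^2A/\varepsilon^2)$ |
| **Skill discovery, entropy minimization** (this paper) | $\widetilde\Theta(HS^2A/\varepsilon^2)$ |

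*Table 1. Sums over steps are divided by $H$. The factor $K$ depends only on the objective and $\varepsilon$, and equals 1 for concave objectives. Constants in lower bounds depend on the objective. The $\widetilde\Theta$ entries assume that $\varepsilon\le1/H$ and that $H$ is at least of order $\log_AS$.*

## 2 Setting

We work in an episodic reward-free Markov decision process (MDP) with $S$ states, $A\ge2$ actions, horizon $H$, a fixed initial state $s_1$ and step-dependent transitions. Policies may be randomized and history-dependent. We write $d_h^\pi\in\Delta_S$ for the law of the state $s_h$ under $\pi$, and $d^\pi=(d^\pi_h)_{h\in[H]}$.

**Objectives.** To study growth in $S$, we need an objective that means the same thing in every dimension. For $d\in\Delta_n$, let $d^{(k)}\in\Delta_{kn}$ be its *replication*, in which each coordinate $d_i$ becomes $k$ coordinates equal to $d_i/k$. Let $\mathrm{TV}(d,d')=\frac12\|d-d'\|_1$.

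**Definition 2.1.** An *objective* is a function $F:\bigcup_n\Delta_n\to\mathbb R$ that is

1. symmetric: invariant under permutations of coordinates;
2. scale-free: $F(d^{(k)})=F(d)$;
3. Lipschitz: $|F(d)-F(d')|\le\mathrm{TV}(d,d')$.

Any two vectors can be replicated to a common dimension. After adding a constant we may therefore assume $0\le F\le1$.

**Entropies.** Write $d\prec d'$ if, for each $j$, the $j$ largest coordinates of $d$ have total mass at most that of the $j$ largest coordinates of $d'$. Equivalently, $d$ is obtained from $d'$ by a permutation and finitely many *transfers*, each of which brings two coordinates closer while keeping their sum (Marshall et al., 2011, Lemma 2.B.1).

**Definition 2.2.** An objective $F$ is an *entropy* if $d\prec d'$ implies $F(d)\ge F(d')$.

For example, $F(d)=\frac1n\sum_if(nd_i)$ is an objective for every $\frac12$-Lipschitz $f$. We call it *separable*. It is an entropy exactly when $f$ is concave. Thus $f(x)=\frac12\min(x,1)$ gives an entropy. The choice $f(x)=\frac12(\min(x,1)-\frac12)_+$ does not, although the uniform distribution maximizes both. Maxima of entropies are entropies, so an entropy need not be concave.

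**Definition 2.3.** The *sample complexity* $\mathsf N_F(S,A,H,\varepsilon)$ is the least worst-case expected number of episodes used by an algorithm that, in every MDP, outputs with probability at least $3/4$ a policy $\hat\pi$ satisfying
$$F(d_H^{\hat\pi})\ge\max_\pi F(d_H^\pi)-\varepsilon .$$

The algorithm knows $F$ but not the transitions. Objectives involving all steps are treated in Section 5.

**Additional notation.** The letter $C$ denotes absolute constants. The notation $\widetilde O$ hides logarithms of $S,A,H,1/\varepsilon$ and, where it appears, $K$.

## 3 Entropies

In this section we show how to maximize an arbitrary entropy. We first reduce to the concave case.

**Theorem 3.1.** *For every entropy $F$ and $\varepsilon\in(0,1)$ there are finitely many concave objectives $G_1,\dots,G_K$ such that, in every dimension,*
$$F-\varepsilon\le\max_{k\le K}G_k\le F .$$
*Each $G_k$ can be maximized over a polytope by a linear program of polynomial size. If the inequality is required only on $\Delta_S$, then $K\le(C\log(2S/\varepsilon))^{C/\varepsilon}$ suffices for every $F$.*

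Representations of Schur-monotone functionals by infinite families of convex ones are known in risk theory (Mao and Wang, 2020). Here we need a finite family that does not grow with $S$. The proof, in Appendix A, obtains it from Dickson's lemma.

### 3.1 Concave Objectives by Solving a Game

Let $G:\Delta_S^H\to\mathbb R$ be concave, and suppose that for some $w\in\Delta_H$,
$$|G(d)-G(d')|\le\sum_hw_h\mathrm{TV}(d_h,d'_h).\tag{1}$$
Put $\langle u,d\rangle_w=\sum_hw_h\langle u_h,d_h\rangle$ and $G^*(u)=\max_d\{G(d)-\langle u,d\rangle_w\}$. By the minimax theorem and (1),
$$\min_{u\in[0,1]^{H\times S}}\{\langle u,d\rangle_w+G^*(u)\}=\max_{d'}\Big\{G(d')-\sum_hw_h\mathrm{TV}(d_h,d_h')\Big\}=G(d).\tag{2}$$
This is the prediction game of Grünwald and Dawid (2004) for a general loss. The algorithm `LipGame` solves it in $H$ stages of $T$ rounds each. Set
$$m=64H^2A\log A+\log T,\qquad\phi(x)=\min\{1,\sqrt{m/x}\},\qquad\phi(0)=1 .$$

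**Sampler-player.** Stage $\ell$ has access to roll-in policies $\rho_1,\dots,\rho_{\ell-1}$ from earlier stages. It starts one Exp3 learner for each pair $(h,s)$ with $h<\ell$. A learner that has received $i-1$ loss vectors with sum $\hat L$ plays the distribution proportional to $\exp(-\eta_i\hat L)$, where $\eta_i=\sqrt{\log A/(Ai)}$. In round $t$ these distributions form a Markov policy $\pi^t$, arbitrary at steps $h\ge\ell$.

**Sampling rule.** At the start of round $t$ the sampler receives nonnegative rewards $r^t_h(s)$, $h\le\ell$, with $\sum_h\max_sr_h^t(s)\le1$. For each $h<\ell$ it runs a *training episode*, following $\rho_h$ until it observes $s_h$ and then following $\pi^t$. With $y=\sum_{h'=h}^\ell r^t_{h'}(s_{h'})$, the learner at $(h,s_h)$ is given the loss vector
$$a\mapsto(1-y)\,\mathbb 1\{a=a_h\}/\pi_h^t(a|s_h).$$
The sampler also runs one *game episode* entirely under $\pi^t$. All updates take effect at the end of the round.

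**Exploration phase.** In stage $\ell<H$ the only nonzero reward is $r_\ell^t(s)=\phi(n^{t-1}(s))$. Here $n^{t-1}(s)$ counts the earlier game episodes of this stage with $s_\ell=s$. The stage returns $\rho_\ell$, the uniform mixture of $\pi^1,\dots,\pi^T$.

**Forecaster-player.** In stage $H$ the rewards are $r_h^t=w_hu_h^t$, where $u^1\equiv\frac12$. The forecaster predicts $\bar d^t\in\arg\max_d\{G(d)-\langle u^t,d\rangle_w\}$. It observes the indicator vectors $\tilde d^t_h$ of the states in the game episode, and sets
$$u^{t+1}=\mathrm{clip}\big(u^t-\sqrt{S/(8T)}\,(\tilde d^t-\bar d^t),\,0,\,1\big).$$

**Decision rule.** The output $\hat\pi$ is the uniform mixture of the policies of stage $H$.

**Theorem 3.2.** *For every concave $G$ satisfying (1), `LipGame` uses at most $H^2T$ episodes, and*
$$\max_\pi G(d^\pi)-\mathbb E\,G(d^{\hat\pi})\le16H\sqrt{mS/T}.$$

To maximize an entropy, we run `LipGame` on each piece from Theorem 3.1 and keep the output that performs best on fresh episodes.

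**Theorem 3.3.** *Let $F$ be an entropy and $\varepsilon\in(0,1)$. There is $K=K(F,\varepsilon)$ such that, for all $S,A,H$,*
$$\mathsf N_F(S,A,H,\varepsilon)=\widetilde O\big(KH^6SA/\varepsilon^2\big).$$
*One can take $K=1$ if $F$ is concave, and can always replace $K$ by $(C\log(2S/\varepsilon))^{C/\varepsilon}$. For fixed $F$ and $\varepsilon$, an $\varepsilon$-optimal Markov policy in a known MDP can be computed in polynomial time.*

Both theorems are proved in Appendix B.

**Comparison with earlier algorithms.** One online learner per state goes back to Even-Dar et al. (2009), and exploratory roll-ins to Kakade and Langford (2002). Al-Marjani et al. (2023) and Ridel and Cohen (2026) build coverage by online learning. Our truncation of the comparator is related to that of Mhammedi et al. (2023). As in Haghtalab et al. (2022), the sample costs of the two players add rather than multiply. No transition distribution is ever estimated.

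## 4 Objectives That Are Not Entropies

In this section we show that the transfer principle is necessary. Call $(S,A,H,\varepsilon)$ *$c$-admissible* if
$$S\ge1/c,\qquad0<\varepsilon\le c,\qquad H\ge2\lceil\log_AS\rceil+6 .$$

**Theorem 4.1.** *If an objective $F$ is not an entropy, there is $c>0$ such that for all $c$-admissible parameters*
$$\mathsf N_F(S,A,H,\varepsilon)\ge c\,HS^2A/\varepsilon^2 .$$

**Theorem 4.2.** *If an objective $F$ is not an entropy, there is $\varepsilon>0$ such that computing an $\varepsilon$-optimal Markov policy in a known MDP is NP-hard, even with $H=4$ and $A=7$.*

The next proposition shows that Theorem 4.1 is tight, and that Theorem 3.3 is tight in $S$ and $A$.

**Proposition 4.3.** *Every objective has $\mathsf N_F=\widetilde O(HS^2A/\varepsilon^2)$ when $\varepsilon\le1/H$. For every non-constant objective there is $c>0$ such that $\mathsf N_F\ge cHSA/\varepsilon^2$ for all $c$-admissible parameters.*

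The construction also applies to two problems outside Definition 2.1. In *entropy minimization* the agent minimizes the Shannon entropy of $s_H$. In *skill discovery* it chooses $J\ge2$ policies and a distribution over them, to maximize the mutual information between the chosen index and $s_H$.

**Corollary 4.4.** *There is an absolute $c>0$ such that both problems require $cHS^2A/\varepsilon^2$ episodes for all $c$-admissible parameters. For $\varepsilon\le1/H$ this is tight up to logarithms.*

### 4.1 Proof Sketch

Complete proofs are in Appendices C and D.

**A cube of maximizers.** A violated transfer can be replicated on $\Omega(S)$ disjoint pairs of states. We maximize $F$ minus a small $\ell_1$ penalty over the imbalances of these pairs. By symmetry, flipping any pair gives another maximizer. This yields an affine copy of $[-1,1]^N$, with $N=\Omega(S)$, on which $F$ is largest at all vertices. Inside the cube, $F$ drops at least in proportion to
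$$U(z)=\frac1N\sum_{j=1}^N(1-|z_j|).$$
It remains to show that minimizing $U$ is hard.

**A hidden consistent system.** We give the MDP order $HSA$ arms. Each arm hides a sign on every edge of a sparse graph with $\Theta(S)$ vertices. A second branch of the MDP lets the agent announce a sign for each vertex. The agent can reach $U=0$ only through an arm whose edge signs are products of vertex signs, and exactly one arm has this property. The graph has no short cycles, so checking an arm requires information about a constant fraction of its edges. This costs $\Omega(S/\varepsilon^2)$ episodes per arm.

## 5 The Dichotomy

Combining Sections 3 and 4 gives the classification.

**Theorem 5.1.** *Let $F$ be a non-constant objective. Fix $A\ge2$ and let $H=2\lceil\log_2S\rceil+6$. For every sufficiently small fixed $\varepsilon$, as $S\to\infty$,*
$$\mathsf N_F(S,A,H,\varepsilon)=\begin{cases}\widetilde\Theta(S)&\text{if }F\text{ is an entropy},\\ \widetilde\Theta(S^2)&\text{otherwise.}\end{cases}$$
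*If $\mathrm P\ne\mathrm{NP}$, then $F$ can be optimized over all known MDPs in polynomial time, at every fixed accuracy, if and only if it is an entropy.*

*Proof.* Use Theorems 3.3, 4.1 and 4.2 and Proposition 4.3, applying the upper bound of the proposition at accuracy $\min\{\varepsilon,1/H\}$. ∎

**Objectives over all steps.** The episodic form of the objective of Hazan et al. (2019) is *averaged*: $F(\frac1H\sum_hd_h^\pi)$. The form used by Tiapkin et al. (2023), there on state-action pairs, is *summed*: $\frac1H\sum_hF(d_h^\pi)$.

**Corollary 5.2.** *If $F$ is an entropy, the episode bound of Theorem 3.3 holds for the averaged form, and holds for the summed form with $K^H$ in place of $K$. If $F$ is not an entropy, there is $c>0$ such that both forms require $cHS^2A/\varepsilon$ episodes whenever $(S,A,\lfloor\varepsilon H\rfloor,\varepsilon)$ is $c$-admissible.*

So the dichotomy holds for the averaged form. It also holds for the summed form of every separable objective, since a separable entropy is concave and has $K=1$.

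**Remark 5.3 (Labelled states).** Suppose the states form a fixed number $L$ of classes of equal size, and symmetry is required only within classes. The objective can then also involve class-dependent rewards or targets. Call it an entropy if transfers within a class never lower it. With $K$ and the constants depending also on $L$, Theorems 3.3, 4.1 and 4.2 remain true; see Appendix D.

## 6 Conclusion

Among symmetric, scale-free, Lipschitz objectives, the entropies are exactly those that are easier than reward-free exploration. Unless $\mathrm P=\mathrm{NP}$, they are also exactly those that admit efficient approximate planning. Several questions remain.

**Optimal rates for entropies.** Our bounds differ by a factor $KH^5$. We do not know how $K$ must grow with $1/\varepsilon$, or whether the factor $K^H$ for summed non-concave entropies is needed.

**Objectives with a preferred scale.** The mass of the $\lceil\sqrt S\rceil$ most likely states is symmetric and Lipschitz but not scale-free. Intermediate exponents may occur for such objectives.

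# Appendix

## A Proof of Theorem 3.1

Let $k=\lceil3/\varepsilon\rceil$ and $\eta=1/k$. The *Lorenz curve* of $d\in\Delta_n$ is, for $x\in[0,1]$,
$$L_d(x)=\max\Big\{\langle r,d\rangle:r\in[0,1]^n,\ \sum_ir_i\le xn\Big\}=\min_{c\ge0}\Big\{cxn+\sum_i(d_i-c)_+\Big\}.$$
It linearly interpolates the partial sums of $d$ sorted in decreasing order. As a function of $x$ it is concave and nondecreasing, with $L_d(0)=0$. As a function of $d$ it is a convex objective.

**Approximate majorization.** We claim that $L_d\le L_{d'}+\theta$ implies $F(d)\ge F(d')-\theta$. Replicate to a common dimension $n$ and sort $d'$ in decreasing order. Let $d''$ have partial sums $\min\{1,L_{d'}(j/n)+\theta\}$ for $j\ge1$. This is the steepest approximation of Horodecki et al. (2018). Then $d\prec d''$, and $d''\le d'+\theta e_1$ coordinatewise, so $\mathrm{TV}(d',d'')\le\theta$. Hence $F(d)\ge F(d'')\ge F(d')-\theta$.

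**Profiles.** Put $x_j=(1+\eta)^{-j}$ and $x_\infty=0$. For $b\in(\mathbb N_0\cup\{\infty\})^k$ define
$$D_b(d)=\max_{i\in[k]}\big(L_d(x_{b_i})-i\eta\big)_+ .$$
This is a convex objective, and it is nonincreasing in $b$. Define the *profile* $a(d)\in\mathbb N_0^k$ by $a_i(d)=\min\{j:L_d(x_j)\le i\eta\}$. Then $D_b(d)=0$ whenever $a(d)\le b$.

Fix $d,d'$ and $x\in(0,1]$, and choose $j$ with $x_{j+1}<x\le x_j$. Concavity gives $L_{d'}(x_j)\le(1+\eta)L_{d'}(x)\le L_{d'}(x)+\eta$. Let $i\in[k]$ be least with $L_{d'}(x_j)\le i\eta$. Then $a_i(d')\le j$, so
$$L_d(x)\le L_d(x_{a_i(d')})\le i\eta+D_{a(d')}(d)\le L_{d'}(x)+2\eta+D_{a(d')}(d).$$
By the claim, for $d,d'$ of any dimensions,
$$F(d)\ge F(d')-2\eta-D_{a(d')}(d).\tag{3}$$

**A finite family.** For $v\in\{0,\eta,\dots,1\}$ let
$$I_v=\{a\in\mathbb N_0^k:\ a\le a(d')\text{ for some }d'\text{ with }F(d')\ge v\}.$$
This set is closed downward. Dickson's lemma says that every subset of $\mathbb N_0^k$ has finitely many minimal elements. If $c^1,\dots,c^p$ are those of the complement, then $I_v=\bigcap_l\bigcup_i\{a:a_i<c_i^l\}$. So $I_v$ is a finite union of boxes $\{a:a\le b\}$ with $b\in(\mathbb N_0\cup\{\infty\})^k$. Take one function $G=v-2\eta-D_b$ for each $v$ and each of its boxes.

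For a finite $a\le b$, (3) and monotonicity give $F\ge v-2\eta-D_a$. Letting $a\uparrow b$ gives $F\ge G$.

Conversely, given $d$, take the largest level $v\le F(d)$. Then $a(d)$ lies in a box of $I_v$, and the corresponding function has $G(d)=v-2\eta\ge F(d)-3\eta\ge F(d)-\varepsilon$. The second formula for $L_d$ gives the linear program.

**A single simplex.** For $d'\in\Delta_S$ we have $L_{d'}(x)\le xS$. Its profile is thus a nonincreasing sequence bounded by $J=\lceil2k\log(Sk)\rceil$. There are at most $\binom{J+k}{k}\le(e(2\log(Sk)+2))^k$ such sequences. For each profile $a$ that occurs, take $G=\sup\{F(d'):d'\in\Delta_S,\ a(d')=a\}-2\eta-D_a$. By (3), $F-2\eta\le\max G\le F$ on $\Delta_S$. ∎

## B Proofs for the Game

Fix a comparator policy $\pi$, and put $\theta=\sqrt{mS/T}$ and $\mu_h=d_h^{\rho_h}$. Call $(h,s)$ *covered* if $T\mu_h(s)>m$. Define
$$q_h(s)=\mathbb P^\pi\big(s_h=s,\ (h',s_{h'})\text{ is covered for all }h'<h\big),\qquad X_h=\sum_sq_h(s)\,\phi(T\mu_h(s)).$$
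Note that $q_1,\dots,q_\ell$ are determined before stage $\ell$. Within a stage, $Q_h^t$ and $V_h^t$ denote the value functions of $\pi^t$ for the rewards $r^t$.

### B.1 Regret of the Sampler-Player

**Lemma B.1.** *Conditionally on the stages before $\ell$,*
$$\mathbb E\,\frac1T\sum_{t=1}^T\Big[\sum_{h\le\ell}\langle q_h,r_h^t\rangle-V_1^t(s_1)\Big]\le\frac1{4H}\sum_{h<\ell}X_h .$$

*Proof.* Fix a covered $(h,s)$ with $h<\ell$, and an action $a$. Suppose the learner there receives losses $g_1,\dots,g_n\ge0$ while playing $p_1,\dots,p_n$. Exponential weights satisfies, pathwise,
$$\sum_{i\le n}\langle p_i-e_a,g_i\rangle\le\sqrt{nA\log A}+\frac12\sum_{i\le n}\eta_i\langle p_i,g_i^2\rangle$$
(Bubeck and Cesa-Bianchi, 2012, proof of Theorem 3.1).

Given the past, this learner is updated in round $t$ with probability $\mu_h(s)$. Given also that it is updated, its loss has mean $1-Q_h^t(s,\cdot)$, and $\langle p_i,g_i^2\rangle$ has mean at most $A$. These facts hold for adaptive rewards, because $r^t$ is fixed before the round. Taking expectations,
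$$\mu_h(s)\,\mathbb E\sum_t\big[Q_h^t(s,a)-V_h^t(s)\big]\le2\,\mathbb E\sqrt{nA\log A}\le2\sqrt{T\mu_h(s)A\log A}.$$
By the choice of $m$,
$$\mathbb E\,\frac1T\sum_t\big[Q_h^t(s,a)-V_h^t(s)\big]\le\frac{\phi(T\mu_h(s))}{4H}.\tag{4}$$

Along a trajectory of $\pi$, let $\sigma$ be the first step $h<\ell$ with $(h,s_h)$ uncovered, and let $\sigma=\ell$ if there is none. Telescoping and $V^t_\sigma\ge r^t_\sigma$ give
$$\mathbb E^\pi\sum_{h<\sigma}\big[Q_h^t(s_h,a_h)-V_h^t(s_h)\big]=\mathbb E^\pi\Big[\sum_{h<\sigma}r_h^t(s_h)+V_\sigma^t(s_\sigma)\Big]-V_1^t(s_1)\ge\sum_{h\le\ell}\langle q_h,r_h^t\rangle-V_1^t(s_1).$$
The left side involves only covered pairs. Their total weights $q_h(s)$, and the division of these weights among actions, are fixed before the stage. Average over $t$ and apply (4). ∎

### B.2 The Exploration Phase

**Lemma B.2.** *$\mathbb EX_\ell\le14\theta$ for every $\ell<H$.*

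*Proof.* Since $\phi(i)\le\sqrt{2m/(i+1)}$, the game episodes of stage $\ell$ collect total reward
$$\sum_s\sum_{i<n^T(s)}\phi(i)\le\sum_s2\sqrt{2m\,n^T(s)}\le3\theta T .$$
Hence $\mathbb E\frac1T\sum_tV_1^t(s_1)\le3\theta$. Also $r_\ell^t\ge\phi(n^T)$ for all $t$. Lemma B.1 therefore yields
$$\mathbb E\langle q_\ell,\phi(n^T)\rangle\le3\theta+\frac1{4H}\sum_{h<\ell}\mathbb EX_h .$$

For each $s$, the process $\exp\big(n^t(s)-(e-1)\sum_{i\le t}d_\ell^{\pi^i}(s)\big)$ is a supermartingale. Given the earlier stages, with probability at least $1-e^{-m}$ we thus have $n^T(s)\le2T\mu_\ell(s)+m\le3\max\{T\mu_\ell(s),m\}$. On that event $\phi(T\mu_\ell(s))\le2\phi(n^T(s))$. Weighting by $q_\ell(s)$ and using $e^{-m}\le1/T\le\theta$, we get
$$\mathbb EX_\ell\le7\theta+\frac1{2H}\sum_{h<\ell}\mathbb EX_h .$$
The lemma follows by induction. ∎

### B.3 Proof of Theorem 3.2

Each round uses at most $H$ episodes. The probability that $\pi$ meets an uncovered pair before step $H$ is at most $\sum_{h<H}X_h$, because $\phi(T\mu_h(s))=1$ on such pairs. In stage $H$ this gives $\sum_h\langle d_h^\pi-q_h,r_h^t\rangle\le\sum_{h<H}X_h$. By Lemmas B.1 and B.2,
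$$\mathbb E\,\frac1T\sum_t\big[\langle u^t,d^\pi\rangle_w-V_1^t(s_1)\big]\le\Big(1+\frac1{4H}\Big)14(H-1)\theta\le14H\theta.\tag{5}$$

The forecaster runs projected subgradient descent, for the inner product $\langle\cdot,\cdot\rangle_w$, on the convex losses $f_t(u)=\langle u,\tilde d^t\rangle_w+G^*(u)$. The subgradients $\tilde d^t-\bar d^t$ have squared norm at most 2, and every $u$ is within squared distance $S/4$ of $u^1$. Its regret is therefore at most $\sqrt{ST}$ (Zinkevich, 2003).

Let $\hat d=\frac1T\sum_t\tilde d^t$. Using (2), then the regret bound, then (5) and (2) again,
$$\mathbb E\,G(\hat d)=\mathbb E\min_u\frac1T\sum_tf_t(u)\ge\mathbb E\,\frac1T\sum_t\big[V_1^t(s_1)+G^*(u^t)\big]-\sqrt{S/T}\ge G(d^\pi)-14H\theta-\sqrt{S/T}.$$
Finally, $\hat d_h-d_h^{\hat\pi}$ is an average of $T$ martingale differences with $\ell_2$ second moments at most 1. So $\mathbb E\,\mathrm{TV}(\hat d_h,d_h^{\hat\pi})\le\frac12\sqrt{S/T}$, and (1) completes the proof. ∎

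### B.4 Proof of Theorem 3.3

Apply Theorem 3.1 with accuracy $\varepsilon/4$, or take $G_1=F$ if $F$ is concave. Run `LipGame` on each $d\mapsto G_k(d_H)$, with $T=\widetilde O(H^4SA/\varepsilon^2)$ chosen so that the expected gap is at most $\varepsilon/32$.

Apply Markov's inequality to the piece with the largest optimum. With probability at least $7/8$, its output is $\varepsilon/2$-optimal for $F$. With $O((S+\log K)/\varepsilon^2)$ further episodes per output, all $K$ final state distributions are estimated within total variation $\varepsilon/4$, with probability at least $7/8$. The output with the best estimated value of $F$ is then $\varepsilon$-optimal.

In a known MDP, maximize each $G_k$ over the polytope of state-action visitation distributions. Return the Markov policy of the solution with the largest value of its own $G_k$. ∎

## C Proofs of the Lower Bounds

In Section C.1, $F$ is an objective that is not an entropy. Sections C.2 and C.3 do not involve $F$.

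### C.1 A Cube of Maximizers

**Lemma C.1.** *There are $u\in\Delta_{n_0}$ and $t>0$ with $u_1=u_2\ge2t$ and $F(u+t(e_1-e_2))>F(u)$.*

*Proof.* Suppose that no such *split* of two equal coordinates increases $F$. Some transfer strictly lowers $F$. So there are $v=(c+a,c-a,\omega)$ and $v'=(c+b,c-b,\omega)$ with $0\le a<b\le c$ and $F(v')>F(v)$.

Let $\tau(x)=(b-|x-c|)/2$. With independent fair signs, define the martingale $Y_0=c\pm a$, $Y_{k+1}=Y_k\pm\tau(Y_k)$. It stays in $[c-b,c+b]$, where $\tau(x)\le x/2$. Let $v_k$ consist of the $2^{k+1}$ values of $Y_k/2^k$, one for each choice of signs, followed by $\omega^{(2^k)}$.

Then $v_0=v$, and $v_{k+1}$ is obtained from $v_k^{(2)}$ by successive splits. Hence $F(v_k)\le F(v)$ for all $k$.

Orthogonality of increments gives $\sum_k\mathbb E\,\tau(Y_k)^2\le b^2$, so $\mathbb E\,\tau(Y_k)\to0$. The values of $Y_k$ are symmetric about $c$. We can therefore round half of them to $c+b$ and half to $c-b$, moving each by $2\tau(Y_k)$. So $v_k$ is within total variation $2\,\mathbb E\,\tau(Y_k)$ of a permuted replication of $v'$. In the limit $F(v')\le F(v)$, a contradiction. ∎

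A *token* is a pair $(j,b)\in[N]\times\{\pm1\}$. For $z\in[-1,1]^N$, let $P_z$ be the law on tokens given by
$$P_z(j,b)=\frac{2+bz_j}{4N}.$$
Under it $j$ is uniform and $\mathbb E[b\mid j]=z_j/2$. Given distributions $\nu_{j,b}\in\Delta_S$, write $\nu(z)=\sum_{j,b}P_z(j,b)\nu_{j,b}$.

**Lemma C.2.** *There is $\lambda\in(0,1)$, depending only on $F$, with the following properties.*

*(a) Whenever $1\le N\le\lambda S$, there are $\nu_{j,b}\in\Delta_S$ and $F^\star$ such that $F(\nu(z))=F^\star$ on $\{\pm1\}^N$, and on $[-1,1]^N$*
$$F(\nu(z))\le F^\star-\lambda\frac NS\,U(z).$$

*(b) For each $\zeta>0$, a polynomial-time algorithm outputs, for all large $N$, a dimension $S\in[2N,N/\lambda]$ and rational $\nu_{j,b}\in\Delta_S$ with the following property. For some $F^\star$, we have $F(\nu(z))=F^\star$ on $\{\pm1\}^N$ and $F(\nu(z))\le F^\star+\zeta-\lambda U(z)$ on $[-1,1]^N$.*

*Proof.* By continuity we may take $u$ and $t$ in Lemma C.1 rational, with gain at least $2\kappa$ for a rational $\kappa>0$. Note that $t\le1/4$. Set $\lambda=\kappa^3/(12n_0)$.

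*Padding.* Padding $d\in\Delta_n$ with zeros up to dimension $S$ changes $F$ by at most $(S-n)/S$. Indeed, the $n$-fold replication of the padded vector is at that distance from a permutation of $d^{(S)}$.

*Penalization.* Let $S\ge2n_0/\kappa$ and $q=\lfloor S/n_0\rfloor$, and let $\bar u\in\Delta_S$ be $u^{(q)}$ padded with zeros. Match the copies of $u_1$ and $u_2$ into pairs $(j^+,j^-)$, $j\in[q]$. For $y\in[-1,1]^q$ define
$$d(y)=\bar u+\frac tq\sum_jy_j(e_{j^+}-e_{j^-}),\qquad\Psi(y)=F(d(y))-\frac\kappa{2q}\|y\|_1 .$$
By symmetry, $F(d(y))$ is unchanged by sign flips of the coordinates of $y$. The padding bound gives $F(d(\mathbf 1))-F(d(0))\ge2\kappa-2n_0/S\ge\kappa$. Hence $\max\Psi\ge F(d(0))+\kappa/2$.

Let $0\le\zeta\le\kappa/4$, and let $y^\star\in[0,1]^q$ satisfy $\Psi(y^\star)\ge\max\Psi-\zeta$. Put $F^\star=F(d(y^\star))$. Then
$$\kappa/4\le F^\star-F(d(0))\le\|y^\star\|_1/(4q).$$
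So at least $\kappa q/2$ coordinates satisfy $y_j^\star\ge\kappa/2$. For $N\le\kappa q/2$, relabel so that the first $N$ do. Let $y(z)$ be $y^\star$ with $y_j^\star$ replaced by $z_jy_j^\star$ for $j\le N$. Then $F(d(y(z)))=F^\star$ on $\{\pm1\}^N$, and $\Psi(y(z))\le\Psi(y^\star)+\zeta$ gives
$$F(d(y(z)))\le F^\star+\zeta-\frac{\kappa^2N}{4q}U(z).\tag{6}$$

*Realization by tokens.* Let $g_j=\frac{u_1}q(e_{j^+}+e_{j^-})$ and
$$\nu_{j,b}=d(y(0))-\sum_{i\le N}g_i+Ng_j+\frac{2bNt\,y_j^\star}q(e_{j^+}-e_{j^-}).$$
This is a probability vector because $2t\le u_1$. Averaging under $P_z$ gives $\nu(z)=d(y(z))$.

*Part (a).* Take $\zeta=0$. The condition $1\le N\le\lambda S$ implies $S\ge2n_0/\kappa$ and $N\le\kappa q/2$. Then (6) and $q\le S$ give the claim.

*Part (b).* We may assume $\zeta\le\kappa/4$. Use only dimensions $S=qn_0$, so that there is no padding. Choose $q_0\ge2/\kappa$ and a rational $y^0\in[0,1]^{q_0}$ whose value of $\Psi$ is within $\zeta$ of the supremum over all $q$ and $y$. Since $F$ is scale-free, repeating $y^0$ gives a valid $y^\star$ for every multiple $q$ of $q_0$. Take the least such $q\ge2N/\kappa$. For large $N$ we have $q\le3N/\kappa$, and (6) gives the claim. The algorithm needs only the fixed data $u,t,\kappa,y^0$. ∎

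### C.2 Two Testing Lemmas

**Lemma C.3.** *Consider $M\ge8$ arms with independent sequences of outcomes. The sequence of a uniformly random arm $x^\star$ has law $P_1$, and all others have law $P_0$. Suppose the first $k\ge1$ outcomes under $P_0$ and $P_1$ are within total variation $1/8$. Then identifying $x^\star$ with probability $3/4$ takes at least $Mk/16$ pulls in expectation.*

*Proof.* Suppose fewer suffice, and abort the algorithm before it exceeds $Mk/4$ pulls. It still succeeds with probability greater than $1/2$. Let $\mathbb P_0$ denote the case where all arms have law $P_0$, and let $T_x$ count the pulls of arm $x$. Coupling the first $k$ outcomes of $x$ gives
$$\mathbb P(\hat x=x\mid x^\star=x)\le\mathbb P_0(\hat x=x)+\mathbb P_0(T_x>k)+1/8 .$$
The average over $x$ is at most $1/M+1/4+1/8\le1/2$, a contradiction. ∎

Let $n\ge16^3$ be even and $g=\lfloor\log_{16}n\rfloor$. The theorem of Erdős and Sachs (1963) provides, for every even $n\ge16^g$, a 16-regular graph $(V,E)$ with $n$ vertices and girth at least $g$. It has $8n$ edges. Put $N=9n$ and identify $[N]$ with $V\sqcup E$.

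A pattern $Z\in\{\pm1\}^E$ is *consistent* if $Z_{\{i,i'\}}=\xi_i\xi_{i'}$ for some $\xi\in\{\pm1\}^V$. It is *frustrated* if it differs from every consistent pattern on at least a quarter of the edges.

Fix $\gamma\in(0,\frac12]$. A *sample of $Z$* is a token $(j,b)$ with $j$ uniform, where $\mathbb E[b\mid j]=\gamma Z_j$ for $j\in E$ and $\mathbb E[b\mid j]=0$ for $j\in V$. This is a version of the censored block model (Abbe et al., 2014).

**Lemma C.4.** *Let $k\le N/(2\cdot16^3\gamma^2)$. Then $k$ samples of a uniformly random consistent pattern and $k$ samples of a uniformly random frustrated pattern are within total variation $1/8$.*

*Proof.* By Hoeffding's inequality and a union bound, a uniform $Z\in\{\pm1\}^E$ fails to be frustrated with probability at most $2^ne^{-n}<0.01$. So we compare the consistent case with uniform $Z$.

The sampled indices have the same law in both cases; condition on them. Let $O_e$ be the $k_e$ bits observed on edge $e$. Under uniform $Z$, the variables $\theta_e=\mathbb E[Z_e\mid O_e]$ are independent and centered. Pinsker's inequality, and conditional independence of the bits given $Z_e$, yield
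$$\mathbb E\,\theta_e^2\le2I(Z_e;O_e)\le2k_e\gamma^2 .$$
By Bayes' rule, the likelihood ratio of the consistent case to the uniform case is
$$\mathbb E_\xi\prod_{e=\{i,i'\}}(1+\xi_i\xi_{i'}\theta_e)=\sum_B\prod_{e\in B}\theta_e ,$$
where $B$ ranges over the edge sets in which every vertex has even degree. The terms of this sum are orthogonal.

Now average over the indices. The multinomial counts satisfy $\mathbb E\prod_{e\in B}k_e\le(k/N)^{|B|}$. So the chi-square divergence obeys
$$1+\chi^2\le\sum_B(2\gamma^2k/N)^{|B|}\le\sum_B16^{-3|B|}.$$
Every $B$ is an edge-disjoint union of cycles. There are at most $n16^l$ cycles of length $l$, and none with $l<g$. Since $n<16^{g+1}$ and $g\ge3$,
$$1+\chi^2\le\exp\Big(n\sum_{l\ge g}16^{-2l}\Big)\le\exp(2\cdot16^{1-g})<1.01 .$$
The total variation is at most $\frac12\sqrt{\chi^2}+0.01<1/8$. ∎

### C.3 The Hard MDPs

**Proposition C.5.** *Let $n,N,\gamma$ be as above and $H\ge2\lceil\log_An\rceil+6$. There is a family of MDPs, with at most $52n$ states at each step $h<H$, with the following properties.*

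1. *Under every policy $\pi$, the state $s_{H-1}$ is a token with law $P_{z^\pi}$ for some $z^\pi\in[-1,1]^N$.*
2. *In each MDP, some $z\in\{\pm1\}^N$ and its negative are both attained.*
3. *Suppose an algorithm outputs, with probability $3/4$ in each MDP, a distribution over policies with $\mathbb E_\pi U(z^\pi)\le\gamma/72$. Then in some MDP it uses $\Omega(Hn^2A/\gamma^2)$ episodes in expectation.*

*Proof.* **Construction.** The first action selects a sign $\varsigma$. It is kept in the state until a token is produced, and it multiplies that token's bit. Tokens are absorbing until step $H-1$. The first transition enters one of two branches, each with probability $1/2$. Surplus actions duplicate existing ones.

*Search branch.* As in Domingues et al. (2021), we combine a tree with a waiting action. A deterministic tree of depth $D=\lceil\log_An\rceil$ leads to $n$ leaves at step $D+2$. At a leaf and a step $h\le H-2$, each of the actions $2,\dots,A$ pulls its own arm. Action 1 waits, except at step $H-2$, where it duplicates action 2. There are thus
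$$M=(H-D-3)\,n\,(A-1)\ge HnA/4$$
arms. Arm $x$ produces a sample of a pattern $Z^x$. One uniformly chosen arm $x^\star$ has a uniform consistent pattern. The others have independent uniform frustrated patterns.

*Announcement branch.* The agent is placed at a uniform edge $e=\{i,i'\}$ and uses two steps to choose signs $\xi_i,\xi_{i'}$. With probability $8/9$ the token is $(e,b)$ with $\mathbb Eb=(1-\gamma)\xi_i\xi_{i'}$. With probability $1/18$ each, it is $(i,\xi_i)$ or $(i',\xi_{i'})$.

Each step uses at most $2n$ search states, $32n$ announcement states and $18n$ tokens.

**Properties 1 and 2.** The token index is uniform in both branches, because the graph is regular. Condition on $\varsigma$, and let $w_x$ be the probability of pulling $x$ given the search branch. The token then has law $P_{\varsigma z}$, where
$$z_i=\mathbb E[\xi_i\mid e\ni i],\qquad z_e=(1-\gamma)\,\mathbb E[\xi_i\xi_{i'}\mid e]+\gamma\sum_xw_xZ_e^x .$$
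Averaging over $\varsigma$ gives property 1. For property 2, pull $x^\star$ and announce vertex signs that generate $Z^{x^\star}$, with either value of $\varsigma$.

**Small $U$ identifies $x^\star$.** Still conditioning on $\varsigma$, let $\beta_j\in\{\pm1\}$ be a sign of $z_j$. Draw $(e,\xi_i,\xi_{i'})$ from the announcement branch and, independently, $X\sim w$. Then
$$\frac1n\sum_{i\in V}(1-|z_i|)=\mathbb P(\xi_i\ne\beta_i)+\mathbb P(\xi_{i'}\ne\beta_{i'})\ge\mathbb P(\xi_i\xi_{i'}\ne\beta_i\beta_{i'}),$$
$$\frac1{8n}\sum_{e\in E}(1-|z_e|)=2(1-\gamma)\,\mathbb P(\xi_i\xi_{i'}\ne\beta_e)+2\gamma\,\mathbb P(Z_e^X\ne\beta_e).$$
All arms other than $x^\star$ are frustrated. A union bound and $\gamma\le\frac12$ therefore give
$$\frac{1-w_{x^\star}}4\le\mathbb P(Z_e^X\ne\beta_i\beta_{i'})\le\frac1{2\gamma n}\sum_j(1-|z_j|)=\frac{9\,U(z)}{2\gamma}.$$
Since $U$ is even and concave, averaging over $\varsigma$ shows that every policy satisfies $1-w_{x^\star}\le18U(z^\pi)/\gamma$.

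**Property 3.** A successful output thus has $w_{x^\star}\ge3/4$. The vector $w$ is a known function of the output, because all transitions before a pull are known. So the algorithm identifies $x^\star$. Each episode can be simulated with at most one pull. Apply Lemmas C.3 and C.4 with $k=\lfloor N/(2\cdot16^3\gamma^2)\rfloor\ge1$. The expected number of episodes is at least $Mk/16=\Omega(Hn^2A/\gamma^2)$. ∎

### C.4 Proof of Theorem 4.1

Let $n$ be the largest even integer at most $\lambda S/52$. For large $S$ we have $n\ge\max\{16^3,\lambda S/104\}$, and $N=9n\le\lambda S$. Complete the MDPs of Proposition C.5 by drawing $s_H$ from $\nu_{j,b}$ at token $(j,b)$, with $\nu$ from Lemma C.2(a).

The optimal value is $F^\star$, and $F(d_H^\pi)\le F^\star-\lambda^2U(z^\pi)/12$. An $\varepsilon$-optimal policy therefore has $U(z^\pi)\le12\varepsilon/\lambda^2$. Choose $\gamma=864\varepsilon/\lambda^2$, which is at most $\frac12$ for small $\varepsilon$, and apply property 3. ∎

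### C.5 Proof of Theorem 4.2

Consider 3-CNF formulas on $N$ variables in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses (Feige, 1998, Proposition 2.1.2).

Let $\varepsilon=\zeta=\lambda\gamma_0/4$, and take $S$ and $\nu$ from Lemma C.2(b). The state $s_2$ is a uniform clause. The action picks one of its seven satisfying assignments $\xi\in\{\pm1\}^3$. The state $s_3$ is a token $(j,b)$, where $j$ is a uniform variable of the clause and $\mathbb Eb=\xi_j/2$. Finally $s_4\sim\nu_{j,b}$.

The token has law $P_z$ with $z_j=\mathbb E[\xi_j\mid j]$. Let $\beta_j$ be a sign of $z_j$. Then $U(z)=2\,\mathbb P(\xi_j\ne\beta_j)$. In a clause violated by $\beta$, the chosen $\xi$ differs from $\beta$ in at least one of the three variables. So $\beta$ violates at most a fraction $3U(z)/2$ of the clauses.

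In the unsatisfiable case, every policy thus has $U\ge2\gamma_0/3$. In the satisfiable case the value $F^\star$ is attained, so an $\varepsilon$-optimal policy has $U\le(\varepsilon+\zeta)/\lambda=\gamma_0/2$. Computing $U$ from the returned policy distinguishes the two cases. ∎

## D Remaining Proofs

**Proof of Proposition 4.3, upper bound.** We use `RF-Express` (Ménard et al., 2021, Lemma 1, the stopping rule, and Theorem 1). For horizon $H'$ and accuracy $\varepsilon'\le1$, with probability at least $3/4$ it stops within $\widetilde O(H'^3S^2A/\varepsilon'^2)$ episodes and its model evaluates every deterministic Markov policy within $\varepsilon'/2$, for all rewards in $[0,1]$. We abort it if it exceeds this budget.

Append $H$ simulated absorbing steps to the MDP, and take $\varepsilon'=H\varepsilon$. Let $\hat d^\pi$ be the model's average state distribution over these steps. Placing an arbitrary reward $r\in[0,1]^S$ on them shows that $\mathrm{TV}(\hat d^\pi,d_H^\pi)\le\varepsilon/2$. This extends to mixtures of deterministic Markov policies, which realize every attainable $d_H^\pi$. A mixture maximizing $F(\hat d^\pi)$ is $\varepsilon$-optimal. ∎

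**Proof of Proposition 4.3, lower bound.** By replication and padding, there is $\kappa>0$ such that, for all large $S$, some $u,v\in\Delta_S$ have $F(v)-F(u)\ge4\kappa$. The function $f(p)=F((1-p)u+pv)$ is 1-Lipschitz. Let $p^\star$ maximize $f(p)-\kappa p$ on $[0,1-\kappa]$. Then $f(p^\star)\ge f(0)+2\kappa$, so $p^\star\ge2\kappa$. Also $f(p)\le f(p^\star)-\kappa(p^\star-p)$ for $p\le p^\star$.

Use only the search branch of Proposition C.5, without the sign $\varsigma$, and let $\gamma=4\varepsilon/\kappa\le\kappa$. Arm $x^\star$ returns a Bernoulli$(p^\star)$ bit, and the other arms return Bernoulli$(p^\star-\gamma)$ bits. The final state is drawn from $v$ if the bit is 1 and from $u$ otherwise. An $\varepsilon$-optimal policy pulls $x^\star$ with probability at least $3/4$.

The Kullback–Leibler divergence per pull is at most $\gamma^2/\kappa^2$. By Pinsker's inequality, Lemma C.3 applies with $k=\lfloor\kappa^2/(32\gamma^2)\rfloor$, which is positive for small $\varepsilon$. With $\lfloor S/2\rfloor$ leaves we have $M=\Omega(HSA)$, and the bound follows. ∎

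**Proof of Corollary 4.4.** Use Proposition C.5 with $n$ the largest even integer at most $S/52$, and let $s_H=s_{H-1}$. Let $\varphi(x)$ be the Kullback–Leibler divergence from a sign of mean $x$ to a fair sign. It is even and convex, with $\varphi(0)=0$ and $\varphi(\frac12)\ge\frac18$. Hence
$$\mathrm{KL}(P_z,P_0)=\frac1N\sum_j\varphi(z_j/2)\le\varphi(\tfrac12)\,(1-U(z)),$$
with equality on $\{\pm1\}^N$. Here $P_0$ is the uniform law on tokens.

The Shannon entropy of $P_z$ is $\log(2N)-\mathrm{KL}(P_z,P_0)$. The mutual information of a skill distribution is at most $\mathbb E_\pi\mathrm{KL}(P_{z^\pi},P_0)$. It equals $\varphi(\frac12)$ for two equally likely skills attaining opposite vertices. In both problems, $\varepsilon$-optimality thus implies $\mathbb E_\pi U(z^\pi)\le8\varepsilon$. Take $\gamma=576\varepsilon$ in property 3.

For the upper bound, use the estimates $\hat d^\pi$ above. A change of $\theta\le\frac12$ in total variation changes Shannon entropy by $O(\theta\log(S/\theta))$, and mutual information is a difference of Shannon entropies. This costs only logarithmic factors. ∎

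**Proof of Corollary 5.2.** The functions $G_k(\frac1H\sum_hd_h)$ and $\frac1H\sum_hG_{k_h}(d_h)$ are concave and satisfy (1) with $w_h=1/H$. There are $K$ of the first kind and $K^H$ of the second. Section B.4 applies to these families, with the final estimates taken at all steps.

For the lower bound, extend an MDP of horizon $H_0=\lfloor\varepsilon H\rfloor$ to horizon $H$ by absorbing steps. Both forms are then within $\varepsilon$ of $F(d_{H_0}^\pi)$. An $\varepsilon$-optimal policy is $3\varepsilon$-optimal for the original MDP. Theorem 4.1 gives $\Omega(H_0S^2A/\varepsilon^2)=\Omega(HS^2A/\varepsilon)$. ∎

**Proof of Remark 5.3.** In Appendix A, use one Lorenz curve and one profile for each class, and let $D_b$ be the maximum over classes. When constructing $d''$, cap the partial sums in each class at the mass that $d$ gives to that class. Then $d''$ is a probability vector that majorizes $d$ within each class, and $\mathrm{TV}(d',d'')\le L\theta$. So (3) holds with its error terms multiplied by $L$. Take $\eta$ smaller by a factor $L$ and apply Dickson's lemma in $\mathbb N_0^{Lk}$. The resulting concave pieces are $L$-Lipschitz, and Theorem 3.2 applies after dividing them by $L$.

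In Section C.1, the violated transfer lies within one class, and so do all splits and all pairs $(j^+,j^-)$. Pad each class equally. The rest of Appendix C uses $F$ only through Lemma C.2. ∎
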